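# Oversampling bounds for rectangular truncations of nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectangular truncations give verified pseudospectra of infinite-dimensional nonlinear eigenvalue problems when all nonzero rows are kept. We determine what is lost with fewer rows. For each $d\ge12$, we construct an operator polynomial of degree at most $d$, with empty spectrum, for which every $(n+k)\times n$ truncation with $k\ge1$ overestimates the resolvent norm somewhere by a factor of at least $c\sqrt{dn/k}$. This holds for all trial and test spaces, and $c>0$ is an absolute constant. Conversely, for every operator polynomial of degree at most $d$ and every trial space, some test space limits the factor to $\sqrt{\lceil dn/k\rceil}$ throughout the complex plane. For holomorphic Fredholm problems with nonempty resolvent set, we deduce two worst-case thresholds on compact sets. A bounded factor is achievable exactly when $\liminf k/n>0$, and a factor tending to one exactly when $k/n\to\infty$.

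## 1. Introduction

Discretizing a nonlinear eigenvalue problem (NEP) can change its spectrum drastically. Colbrook and Townsend [5] demonstrate this on benchmark problems and propose algorithms that avoid square truncations. Their algorithm for pseudospectra restricts the operator to $n$ trial functions and keeps the entire range, so the resulting matrices have more rows than columns, and possibly infinitely many. Here we ask how far the number of rows can be reduced by choosing the bases well (see Table 1 for a summary).

Let $\mathcal H$ be an infinite-dimensional Hilbert space and $\Omega\subset\mathbb C$ a nonempty open set. Let $T(z):\mathcal D\to\mathcal H$, $z\in\Omega$, be closed operators with a common domain $\mathcal D\subset\mathcal H$, such that $z\mapsto T(z)u$ is holomorphic for each $u\in\mathcal D$. The pseudospectra of $T$ are the sets

$$
\Lambda_\epsilon(T)=\{z\in\Omega:\gamma(z)<\epsilon\},\qquad \gamma(z)=\|T(z)^{-1}\|^{-1},
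$$

where $\gamma=0$ on the spectrum. We represent a trial space by a quasimatrix $X$ with $n$ orthonormal columns in $\mathcal D$, and a test space by a quasimatrix $Y$ with $n+k$ orthonormal columns in $\mathcal H$. Both may depend on $T$, but not on $z$. The associated *truncation* is the $(n+k)\times n$ matrix function $Y^*T(z)X$.

Write $\sigma_{\inf}$ for the smallest singular value. Verification in [5, Sec. 2.3] rests on the inequality $\gamma(z)\le\sigma_{\inf}(T(z)X)$, which can fail once $Y^*$ is applied. We say that a truncation has *distortion at most $\kappa$* on $K\subset\Omega$ if

$$
\|T(z)Xu\|\le\kappa\,\|Y^*T(z)Xu\|,\qquad z\in K,\quad u\in\mathbb C^n. \tag{1.1}
$$

In that case, $\sigma_{\inf}(Y^*T(z)X)$ lies between $\kappa^{-1}\sigma_{\inf}(T(z)X)$ and $\sigma_{\inf}(T(z)X)$. Thus no point detected with the full range is missed, and verification survives in the form

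$$
\{z\in K:\sigma_{\inf}(Y^*T(z)X)<\epsilon\}\subset\Lambda_{\kappa\epsilon}(T)\qquad\text{for all }\epsilon>0. \tag{1.2}
$$

Our upper bounds establish (1.1). Our main lower bound applies even to the weaker property (1.2).

**Table 1.** The factor $\kappa$ in (1.2) with $n$ columns and $k$ extra rows. The constant $c>0$ is absolute.

| Class of NEPs | Achievable for every $T$ and $X$ | Unavoidable for some $T$, for all $X$ and $Y$ |
|---|---|---|
| Degree at most $d$, with $K=\mathbb C$ and $k\ge1$ | $\sqrt{\lceil dn/k\rceil}$ | $c\sqrt{dn/k}$, if $d\ge12$ |
| Holomorphic Fredholm, nonempty resolvent set, with $\Omega$ connected, $K$ compact and $1\le k\le n$ | $C_{T,K}\sqrt{(n/k)\log(2n/k)}$ | $c\sqrt{n/k}$ |

There are three regimes:

- **Sublinear oversampling.** There is a fixed NEP with empty spectrum for which every sequence of truncations with $k=o(n)$ has smallest singular values tending to zero somewhere in a fixed compact set. No choice of bases prevents this.

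- **Linear oversampling.** For any $\theta>0$, about $\theta n$ extra rows give distortion bounded independently of $n$, for either class in Table 1.

- **Superlinear oversampling.** For the holomorphic class, $k/n\to\infty$ suffices for the distortion to tend to one, however slowly the ratio grows. No bounded ratio works for the whole class.

Rectangular truncations are well established for linear problems [4, 17]. Colbrook and Drysdale [3] extend the approach of [5] to gap-continuous pencils and prove that their algorithms use the fewest possible successive limits. Those lower bounds do not concern the shape of the matrices. For square truncations, the theories of regular approximation [13] and T-compatibility [12] give sufficient conditions for convergence.

Another way to reduce the number of rows is a random sketch, as in [14]. However, for $1\le k\le n$, an $(n+k)\times n$ Gaussian matrix typically has condition number of order $n/k$ (see [18]), and this is already felt at a single value of $z$. For fixed degree, our test spaces achieve the square root of this order at all $z$ simultaneously. Their construction adapts Ortega-Moreno's proof [15] of Ball's complex plank theorem [1], in the polynomial form given by Glazyrin, Karasev, and Polyanskii [9].

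In Section 2, we construct the test spaces. In Section 3, we prove an inequality that limits the stability of nearly square matrix polynomials. Section 4 gives two examples showing sharpness and derives the thresholds. Section 5 records what remains open.

## 2. Test spaces with few extra rows

We first encode the presence of spurious eigenvalues in the rank of a single matrix (Section 2.1). We then choose the test space by maximizing a volume (Section 2.2) and extend the result to holomorphic problems (Section 2.3). Throughout the paper, $m=n+k$.

### 2.1. A Sylvester map

Let $F(z)$ be a nonzero $N\times n$ matrix polynomial of degree at most $d$, with $d,k\ge1$, and set $\ell=\lceil dn/k\rceil$. Write $\mathbb P_j$ for the scalar polynomials of degree less than $j$, with the monomials as an orthonormal basis. For $G\in\mathbb C^{m\times N}$, define

$$
S_G:\mathbb P_\ell^{1\times m}\to\mathbb P_{\ell+d}^{1\times n},\qquad (S_Gv)(z)=v(z)GF(z).
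$$

Its matrix is a generalized Sylvester matrix, familiar from systems theory [2]. The choice of $\ell$ ensures that the dimension of the domain is at least that of the target:

$$
m\ell\ge n(\ell+d). \tag{2.1}
$$

Let $r\ge1$ be the maximum of $\operatorname{rank}S_G$ over all $G\in\mathbb C^{m\times N}$. The next lemma shows that a spurious eigenvector of $GF$ forces this rank to drop. It uses a standard perturbation argument for spaces of matrices of bounded rank (cf. [7]).

**Lemma 2.1.** *If $x=F(z_0)u\ne0$ and $Gx=0$, then $\operatorname{rank}S_G<r$.*

*Proof.* The nonzero functional $\xi(w)=w(z_0)u$ vanishes on the range of $S_G$. Hence $S_G$ is not surjective, and by (2.1) its kernel contains some $v\ne0$. Dividing $v$ by a power of $z-z_0$, we may assume that $v(z_0)\ne0$.

Set $H=v(z_0)^*x^*$. Then $\xi(S_Hv)=\|v(z_0)\|^2\|x\|^2\neq0$, so $S_Hv$ is not in the range of $S_G$. Choose $v_1,\dots,v_j$ whose images under $S_G$ form a basis of that range. For small $t\neq0$, the vectors

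$$
S_{G+tH}v_1,\ \dots,\ S_{G+tH}v_j,\qquad t^{-1}S_{G+tH}v=S_Hv
$$

are linearly independent, because their limits as $t\to0$ are. Thus $r\ge j+1$. ∎

### 2.2. Test spaces of maximal volume

Define $\operatorname{vol}(G)$ to be the Euclidean norm of the vector of all $r\times r$ minors of $S_G$. Since $\operatorname{rank}S_G\le r$, this is the product of the $r$ largest singular values of $S_G$. Maximizing the volume makes Lemma 2.1 quantitative.

**Theorem 2.2.** *Let $T$ be a polynomial in $z$ of degree at most $d$, where $d\ge1$. For every $X$ with $n$ columns and every $k\ge1$, there is a $Y$ with $n+k$ columns such that the truncation has distortion at most $\sqrt{\lceil dn/k\rceil}$ on $\mathbb C$.*

*Proof.* The columns of the coefficients of $T(z)X$ span a space of dimension $N\le(d+1)n$. If $N\le m$, we take a test space containing it. Otherwise $\ell\ge2$, and we identify this space isometrically with $\mathbb C^N$ and put $F(z)=T(z)X$.

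The matrices $G$ with $\operatorname{rank}S_G=r$ form a nonempty open set, which therefore contains a matrix of full row rank. Since $S_{AG}v=S_G(vA)$, left multiplication by an invertible $A$ preserves the rank of $S_G$, and it preserves the volume if $A$ is unitary. Hence the volume has a positive maximum on the compact set $\{G:GG^*=I\}$. Let $G$ be a maximizer and take $Y=G^*$.

Let $x=F(z_0)u$ be a unit vector and put $s=\|Gx\|$. We must show that $s\ge\ell^{-1/2}$. Lemma 2.1 gives $s>0$, so suppose that $0<s<\ell^{-1/2}$.

After a unitary change of rows, we have $Gx=se_1$. The first row of $G$ is then $a_0x_\perp^*+sx^*$, where $a_0=\sqrt{1-s^2}$ and $x_\perp$ is a unit vector orthogonal to $x$. The remaining rows annihilate both $x$ and $x_\perp$. Let $G(a,b)$ be obtained by replacing the first row with $ax_\perp^*+bx^*$. Its rows are orthonormal whenever $|a|^2+|b|^2=1$.

In the matrix of $S_{G(a,b)}$, there are $\ell$ columns that are linear in $(a,b)$, and the rest are constant. Each $r\times r$ minor $f_i(a,b)$ is therefore a homogeneous polynomial of some degree at most $\ell$. Since $G(a,0)x=0$, Lemma 2.1 gives $f_i(a,0)=0$. Consequently,

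$$
w\mapsto w^{-1}\big(f_i(a_0,a_0w)\big)_i
$$

is a vector-valued polynomial. At $w_0=s/a_0$, its norm is $\operatorname{vol}(G)/w_0$.

Put $s_1=\ell^{-1/2}$, $a_1=\sqrt{1-s_1^2}<a_0$, and $w_1=s_1/a_1>w_0$. By the maximum principle, there is a $w$ with $|w|=w_1$ such that

$$
\operatorname{vol}(G(a_0,a_0w))\ge\frac{w_1}{w_0}\operatorname{vol}(G).
$$

Replacing $a_0$ by $a_1$ multiplies each minor by a factor of at least $(a_1/a_0)^\ell$. It follows that

$$
\operatorname{vol}(G(a_1,a_1w))\ge\frac{s_1(1-s_1^2)^{(\ell-1)/2}}{s(1-s^2)^{(\ell-1)/2}}\operatorname{vol}(G).
$$

The function $t(1-t^2)^{(\ell-1)/2}$ is strictly increasing on $[0,\ell^{-1/2}]$, so the fraction exceeds one. Since $G(a_1,a_1w)$ has orthonormal rows, this contradicts the choice of $G$. ∎

The bound in Theorem 2.2 involves no norms or condition numbers of $T$. For example, one extra row always gives distortion at most $\sqrt{dn}$. Because (1.1) is unchanged when $T(z)$ is multiplied by a nonzero scalar, the theorem also covers rational NEPs away from their poles. There, $d$ is the degree after a common scalar denominator is cleared.

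### 2.3. Holomorphic problems

We now use rational approximation. Some care is needed near the spectrum, since (1.1) is a relative bound.

**Theorem 2.3.** *Suppose that $\Omega$ is connected, that $T(z)$ is Fredholm for all $z\in\Omega$, and that $T(z_*)$ is invertible for some $z_*\in\Omega$. For each compact $K\subset\Omega$, there is a constant $C=C(T,K)$ with the following property. For every $X$ with $n$ columns, there is a $Y$ with $n+k$ columns whose distortion on $K$ is at most*

$$
C\sqrt{(n/k)\log(2n/k)}\quad\text{if }1\le k\le n,\qquad\quad 1+Ce^{-k/(Cn)}\quad\text{if }k\ge Cn.
$$

*Proof.* Give $\mathcal D$ the graph norm of $T(z_*)$. By the closed graph theorem and uniform boundedness, $T$ is a holomorphic function with values in the bounded operators from $\mathcal D$ to $\mathcal H$. The analytic Fredholm theorem [10, Ch. XI] states that a holomorphic Fredholm function on a connected open set has a meromorphic inverse if it is invertible at one point. Hence there is a nonzero scalar polynomial $q$, with zeros in $K$, such that $qT^{-1}$ is holomorphic near $K$. This gives

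$$
|q(z)|\,\|u\|_{\mathcal D}\le C_0\|T(z)u\|,\qquad z\in K,\quad u\in\mathcal D. \tag{2.2}
$$

By Hermite interpolation, $T=T_1+qT_2$, where $T_1$ is a polynomial and $T_2$ is holomorphic on $\Omega$.

Represent $T_2$ on $K$ by a Cauchy integral over a cycle $\Gamma\subset\Omega\setminus K$. Divide $\Gamma$ into finitely many arcs of diameter at most $\operatorname{dist}(\Gamma,K)/2$, and choose a point $\zeta_i$ on each. On the $i$th arc, keep the first $\nu$ terms of

$$
\frac1{\zeta-z}=-\sum_{j\ge0}\frac{(\zeta-\zeta_i)^j}{(z-\zeta_i)^{j+1}}.
$$

This approximates $T_2$ on $K$ with error $O(2^{-\nu})$. Multiplying by $q$ and adding $T_1$ gives a rational function $R_\nu$ with denominator $\prod_i(z-\zeta_i)^\nu$. For a suitable integer $C_1$, its numerator has degree at most $C_1\nu$, and (2.2) yields

$$
\|(T(z)-R_\nu(z))u\|\le\delta\|T(z)u\|,\qquad z\in K,\quad \delta=C_12^{-\nu}.
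$$

Apply Theorem 2.2 to the numerator, with $\ell=\lceil C_1\nu n/k\rceil$. (Its proof uses only the action on the trial space.) For $z\in K$ and $u$ in the trial space,

$$
\|Y^*T(z)u\|\ge\ell^{-1/2}\|R_\nu(z)u\|-\delta\|T(z)u\|\ge(\ell^{-1/2}-2\delta)\|T(z)u\|.
$$

If $k\le n$, take $\nu=\lceil C_2\log(2n/k)\rceil$, with $C_2$ large enough in terms of $C_1$ that $4\delta\le\ell^{-1/2}$. The distortion is then at most $2\sqrt\ell$. If $k/n$ is sufficiently large, take $\nu=\lfloor k/(C_1n)\rfloor$. Then $\ell=1$ and the distortion is at most $(1-2\delta)^{-1}$. ∎

## 3. Stability analysis of rectangular matrix polynomials

For a square matrix polynomial, Jensen's formula relates the growth of the determinant to the eigenvalues in a disc. A rectangular matrix polynomial can exhibit the same growth without having any eigenvalues. In this section, we bound how much growth $k$ extra rows permit. The bound uses Frobenius norms of the coefficients, which is what allows us to obtain the sharp dependence on $d$ in Section 4.

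### 3.1. Setup

Let $B(z)=\sum_{j=0}^\nu B_jz^j$ be an $(n+k)\times n$ matrix polynomial of full column rank on the closed unit disc. Define

$$
\varphi_B(z)=\log\det(B(z)^*B(z)),\qquad \Phi(B)=\frac1{2\pi}\int_0^{2\pi}\varphi_B(e^{i\theta})\,d\theta-\varphi_B(0),
$$

with $\Phi(B)=0$ if $B$ has no columns. Let $B^\dagger=(B^*B)^{-1}B^*$, and let $P=I-BB^\dagger$ be the rank-$k$ orthogonal projection onto the complement of the range. Differentiating $\partial_z\varphi_B=\operatorname{tr}(B^\dagger B')$ with respect to $\bar z$ gives

$$
\tfrac14\Delta\varphi_B=\operatorname{tr}\big((B^*B)^{-1}B'^*PB'\big)=\|PB'B^\dagger\|_F^2=:\Theta_B. \tag{3.1}
$$

This is the usual curvature formula for a holomorphic family of subspaces (cf. [6]). By Green's formula, with $dA$ denoting area measure,

$$
\Phi(B)=\frac2\pi\int_{|z|<1}\Theta_B(z)\log\frac1{|z|}\,dA\le4\max_{|z|\le1}|z|\Theta_B(z). \tag{3.2}
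$$

For the rest of the section, assume that $\sigma_{\inf}(B(z))\ge\sigma>0$ for $|z|\le1$, and put

$$
h(B)=\sum_{j=0}^\nu16^j\|B_j\|_F^2=\frac1{2\pi}\int_0^{2\pi}\|B(4e^{i\theta})\|_F^2\,d\theta. \tag{3.3}
$$

### 3.2. A weighted linearization

We first replace $B$ by a linear pencil, with estimates that do not depend on the degree $\nu$.

**Lemma 3.1.** *There is a linear pencil $L$, with $k$ more rows than columns and full column rank for $|z|\le1$, such that:*

1. *$\|L'\|\le1$, and $\|L(z)\|\le4$ for $|z|\le1$.*
2. *$\Phi(L)\ge\Phi(B)-2k$.*
3. *Each unit vector $e$ in the domain of $L$ can be assigned a number $\beta(e)\ge0$ so that*
$$
|e^*x|\le\big(1+3\beta(e)/\sigma\big)\|L(z)x\|\qquad\text{for all }x\text{ and }|z|\le1,
$$
*and $\sum_i\beta(e^{(i)})^2\le4h(B)$ for every orthonormal family $(e^{(i)})$.*

*Proof.* We may assume $\nu\ge1$ by adding a zero coefficient. Let $W=(\sum_j16^jB_j^*B_j)^{1/2}$, which is invertible because $B_0$ is injective. For $x=(x_0,\dots,x_\nu)\in(\mathbb C^n)^{\nu+1}$, define

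$$
L(z)x=(Ex,\rho),\qquad Ex=\sum_{j=0}^\nu2^jB_jW^{-1}x_j,\qquad \rho=(2x_{j+1}-zx_j)_{j=0}^{\nu-1}.
$$

Since $\|B_jW^{-1}\|\le4^{-j}$, we have $\|E\|\le2$. Also $\|\rho\|\le3\|x\|$ for $|z|\le1$, and property 1 follows.

Write $x=\hat x+\delta$, where $\hat x_j=(z/2)^jx_0$. Then $\delta_0=0$ and $2\delta_{j+1}=\rho_j+z\delta_j$. Thus $\delta$ depends only on $\rho$ and $z$, and $2\|\delta\|\le\|\rho\|+\|\delta\|$. Since $E\hat x=B(z)W^{-1}x_0$, we obtain

$$
\|\delta\|\le\|\rho\|\le\|L(z)x\|,\qquad \sigma\|W^{-1}x_0\|\le\|Ex-E\delta\|\le3\|L(z)x\|. \tag{3.4}
$$

In particular, $L(z)$ is injective.

The change of variables $x\mapsto(x_0,\rho)$ has constant nonzero determinant. In the new variables, $L(z)$ becomes

$$
\begin{pmatrix}B(z)W^{-1}&D(z)\\0&I\end{pmatrix},\qquad D(z)\rho=E\delta,\qquad \|D(z)\|\le2.
$$

Taking a Schur complement in the Gram matrix gives

$$
\varphi_L=\varphi_B+\log\det(I+D^*PD)+\text{constant}.
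$$

The middle term lies between $0$ and $k\log5\le2k$, which proves property 2.

Finally, set $\beta(e)=\sum_j2^{-j}\|We_j\|$ for $e=(e_0,\dots,e_\nu)$. Then $|e^*x|\le\|\delta\|+\beta(e)\|W^{-1}x_0\|$, and (3.4) gives the first inequality in property 3. For an orthonormal family, the Cauchy–Schwarz and Bessel inequalities give

$$
\sum_i\beta(e^{(i)})^2\le2\sum_j2^{-j}\sum_i\|We^{(i)}_j\|^2\le4\|W\|_F^2=4h(B).\qquad∎
$$

### 3.3. Controlling the growth of the Gram determinant

We now remove one row and one column of $L$ at a time, as in a staircase reduction [16]. At each step we select a new shift at which the curvature is large.

**Theorem 3.2.** *With the setup of Section 3.1,*

$$
\Phi(B)\le32k+192\,\frac{\sqrt{k\,h(B)}}{\sigma}.
$$

*Proof.* If $k=0$, then $P=0$ and $\Phi(B)=0$. So let $k\ge1$ and assume that $\Phi:=\Phi(B)>32k$.

We construct decreasing subspaces $\mathcal X_i$ and $\mathcal Y_i$ such that $\dim\mathcal Y_i=\dim\mathcal X_i+k$ and $L(z)\mathcal X_i\subset\mathcal Y_i$ for all $z$. Let $L_i(z):\mathcal X_i\to\mathcal Y_i$ denote the restriction, written in orthonormal bases. We start from $L_0=L$, for which $\Phi(L_0)\ge3\Phi/4$, and stop as soon as $\Phi(L_i)<\Phi/2$.

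Suppose that $\Phi(L_i)\ge\Phi/2$. By (3.2), there is a point $0<|z_i|\le1$ with $|z_i|\Theta_{L_i}(z_i)\ge\Phi/8$. The range of $L_i(z_i)$ has codimension $k$ in $\mathcal Y_i$. By (3.1), some unit vector $y\in\mathcal Y_i$ orthogonal to this range satisfies

$$
|z_i|\,\|y^*L_i'L_i(z_i)^\dagger\|^2\ge\frac{\Phi}{8k}.
$$

Write $y^*L_i'=\alpha e^*$, where $e=e^{(i)}\in\mathcal X_i$ is a unit vector and $0<\alpha\le1$. Lemma 3.1 gives $\|e^*L_i(z_i)^\dagger\|\le t$, where $t=1+3\beta(e)/\sigma$. Therefore

$$
1\le\frac1{\alpha^2|z_i|}\le\frac{8kt^2}{\Phi}. \tag{3.5}
$$

Since $\Phi>32k$, this forces $t>2$, and hence $t\le2(t-1)=6\beta(e)/\sigma$.

Because $L_i$ is linear and $y^*L_i(z_i)=0$, we have $y^*L_i(z)=\alpha(z-z_i)e^*$ for all $z$. We may therefore take

$$
\mathcal X_{i+1}=\mathcal X_i\cap e^\perp,\qquad\mathcal Y_{i+1}=\mathcal Y_i\cap y^\perp.
$$

The ratio of the Gram determinants of $L_i(z)$ and $L_{i+1}(z)$ is the squared distance from $L(z)e$ to $L(z)\mathcal X_{i+1}$. On the closed unit disc, it is at most $16$ and at least $|y^*L(z)e|^2=\alpha^2|z-z_i|^2$. Using the upper bound on the circle and the lower bound at the origin, we find from (3.5) that

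$$
\Phi(L_i)-\Phi(L_{i+1})\le2\log\frac4{\alpha|z_i|}\le\frac8{\alpha^2|z_i|}\le\frac{2304\,k\,\beta(e^{(i)})^2}{\Phi\sigma^2}.
$$

The process stops, since the dimension falls at each step. The vectors $e^{(i)}$ are orthonormal, and the total decrease in $\Phi(L_i)$ is at least $\Phi/4$. Summing and applying Lemma 3.1 gives

$$
\frac\Phi4\le\frac{9216\,k\,h(B)}{\Phi\sigma^2}.
$$

Thus $\Phi\le192\sqrt{k\,h(B)}/\sigma$. ∎

Theorem 3.2 suggests how to build a difficult NEP. If its truncations are forced to have $\Phi(B)$ of order $n$ and $h(B)$ of order $n/d$ on some disc, then $\sigma$ is at most of order $\sqrt{k/(dn)}$ when $k\ll n$.

## 4. Two NEPs that need their extra rows

Our first example shows that the constant in Theorem 2.2 is exact for linear pencils when $k$ divides $n$. The second is the main lower bound, and it allows the trial space to be chosen freely as well.

### 4.1. Example 1: A linear pencil

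On $\ell^2(\mathbb N)\oplus\ell^2(\mathbb N)$, consider

$$
T(z)=\begin{pmatrix}I&0\\zI&I\end{pmatrix}.
$$

**Proposition 4.1.** *If the $n$ columns of $X$ lie in the first summand, then every $(n+k)\times n$ truncation with distortion at most $\kappa$ on $\mathbb C$ satisfies $k\kappa^2\ge n$.*

*Proof.* Write $B(z)=Y^*T(z)X=B_0+zB_1$. The matrix $[B_0\ B_1]$ has norm at most one, and (1.1) gives $\|B(z)^\dagger\|^2\le\kappa^2/(1+|z|^2)$.

Letting $z\to\infty$ shows that $B_1$ is injective. Hence $\varphi_B(z)-2n\log|z|$ has gradient $O(|z|^{-2})$, and Green's formula gives $\int_{\mathbb C}\Theta_B\,dA=\pi n$.

If $y$ is a unit vector with $y^*B(z)=0$, then $(1+|z|^2)\|y^*B_1\|^2=\|y^*[B_0\ B_1]\|^2\le1$. By (3.1),

$$
\Theta_B(z)\le\frac{k\kappa^2}{(1+|z|^2)^2}.
$$

The right side has integral $\pi k\kappa^2$. ∎

### 4.2. Example 2: A polynomial for which no choice of bases helps

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds. For every integer $d\ge12$, there are an operator polynomial $T$ of degree at most $d$, with bounded coefficients on a separable Hilbert space, and a compact set $K\subset\{|z|\le2\}$ such that:*

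1. *$T(z)$ is invertible for every $z\in\mathbb C$, and $\|T(z)\|,\|T(z)^{-1}\|\le C$ on $K$.*
2. *For all $n\ge1$ and $k\ge0$, every $(n+k)\times n$ truncation satisfies*
$$
\min_{z\in K}\sigma_{\inf}(Y^*T(z)X)\le C\sqrt{\frac{k}{dn}}.
$$

Let $J=\lfloor d/12\rfloor\ge d/24$, let $\mathbb F_J$ be the free group with generators $g_1,\dots,g_J$, and take $\mathcal H=\ell^2(\mathbb F_J)\oplus\ell^2(\mathbb F_J)$. The construction has three ingredients.

**(i) An invertible polynomial joining $I$ to $\tau I$.** Set $\tau=e^{13}$ and

$$
a=1+(\tau^{-1}-1)w,\qquad b=1+(\tau-1)w,\qquad s=\frac{ab-1}{1+\tau},\qquad
M(w)=\begin{pmatrix}a-s&-s\\-\tau s&b-\tau s\end{pmatrix}.
$$

Since $\tau a+b=1+\tau$, the quadratic matrix polynomial $M$ has determinant one. Moreover, $M(0)=I$ and $M(1)=\operatorname{diag}(\tau^{-1},\tau)$.

Split $\mathcal H$ into three orthogonal infinite-dimensional summands $\mathcal H_1,\mathcal H_2,\mathcal H_3$. For each $i$, identify both $\mathcal H_i$ and $\mathcal H_i^\perp$ unitarily with $\ell^2(\mathbb N)$, and let $M_i(w)$ act as $M(w)\otimes I$ on $\mathcal H_i\oplus\mathcal H_i^\perp$. Then $M_i(1)$ is multiplication by $\tau^{-1}$ on $\mathcal H_i$ and by $\tau$ on its complement. Hence $T_0=M_1M_2M_3$ has degree at most six, is invertible everywhere, and satisfies

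$$
T_0(0)=I,\qquad T_0(1)=\tau I.
$$

For $|w|\le4$, both $T_0(w)$ and its inverse have norm at most the absolute constant $\mu=\max_{|w|\le4}\|M(w)\|^3\ge1$.

No matrix polynomial has these properties, since an everywhere invertible matrix polynomial has constant determinant. The disappearance of such determinant obstructions in infinite dimensions is classical (see, e.g., [8]).

**(ii) Free unitaries.** Let $\lambda_j$ be left translation by $g_j$ on $\ell^2(\mathbb F_J)$. Let $\Pi_j^\pm$ be the orthogonal projection onto the span of the reduced words beginning with $g_j^{\pm1}$. Left multiplication by $g_j$ either cancels an initial $g_j^{-1}$ or produces a word beginning with $g_j$, and never does both. This gives the well-known splitting $\lambda_j=\Pi_j^+\lambda_j+\lambda_j\Pi_j^-$ (cf. [11]). Define

$$
U_j=\begin{pmatrix}0&\lambda_j\\-\lambda_j^*&0\end{pmatrix},\qquad \Pi_j=\begin{pmatrix}\Pi_j^+&0\\0&\Pi_j^-\end{pmatrix}.
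$$

The $U_j$ are unitary, the projections $\Pi_j$ are mutually orthogonal, and

$$
U_j=\Pi_jU_j+U_j\Pi_j. \tag{4.1}
$$

**(iii) Interpolation.** We place an approximate copy of $U_jT_0$ near each root of unity $a_j=e^{2\pi ij/J}$. For a small $\eta>0$, put

$$
z_j(w)=a_j(1+\eta w),\qquad b_j=z_j(1),\qquad p(z)=\frac{z^J-1}{(1+\eta)^J-1}.
$$

Let $q_1,\dots,q_J$ be the Lagrange polynomials for the nodes $a_1,\dots,a_J$, and set

$$
c_j(z)=(1-p(z))\,q_j(z)+p(z)\,q_j\big(z/(1+\eta)\big).
$$

These polynomials have degree at most $2J-1$ and satisfy $c_i(a_j)=c_i(b_j)=\delta_{ij}$. With $A_+(z)=\sum_jc_j(z)\lambda_j$ and $A_-(z)=\sum_jc_j(z)\lambda_j^*$, our NEP is

$$
T(z)=\begin{pmatrix}I&A_+(z)\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-A_-(z)&I\end{pmatrix}\begin{pmatrix}I&A_+(z)\\0&I\end{pmatrix}T_0(p(z)).
$$

It is invertible everywhere and has degree at most $12J\le d$. When $A_+=\lambda_j$ and $A_-=\lambda_j^*$, the first three factors multiply to $U_j$ (this is Whitehead's identity). Therefore

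$$
T(b_j)=\tau T(a_j),\qquad j=1,\dots,J. \tag{4.2}
$$

As $\eta\to0$, we have $p(z_j(w))\to w$ and $c_i(z_j(w))\to\delta_{ij}$, uniformly for $|w|\le4$. Fix $\eta\le1$ so small that distinct $a_j$ are at least $8J\eta$ apart and

$$
\|T(z_j(w))-U_jT_0(w)\|\le\frac1{2\mu\sqrt J},\qquad|w|\le4,\quad j=1,\dots,J. \tag{4.3}
$$

Let $K$ be the union of the closed discs $|z-a_j|\le\eta$.

*Proof of Theorem 4.2.* By (4.3), both $\|T(z)\|$ and $\|T(z)^{-1}\|$ are at most $2\mu$ on $K$. This proves property 1.

Fix $X$ and $Y$, and define

$$
B(z)=Y^*T(z)X,\qquad B^{(j)}(w)=B(z_j(w)),\qquad\sigma=\min_{z\in K}\sigma_{\inf}(B(z)).
$$

We may assume that $\sigma>0$, so that Theorem 3.2 applies to each $B^{(j)}$.

We first show that the $B^{(j)}$ are small on average. For $|w|\le4$, put $Z=T_0(w)X$. By (4.1),

$$
\|Y^*U_jZ\|_F\le\mu\|\Pi_jY\|_F+\|\Pi_jZ\|_F.
$$

The orthogonality of the $\Pi_j$, together with (4.3), gives

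$$
\Big(\sum_j\|B^{(j)}(w)\|_F^2\Big)^{1/2}\le\mu\sqrt m+\mu\sqrt n+\frac{\sqrt n}{2\mu}\le3\mu\sqrt m.
$$

Squaring and averaging over $|w|=4$, we obtain

$$
\sum_jh(B^{(j)})\le9\mu^2m. \tag{4.4}
$$

Next, we show that (4.2) forces the Gram determinants to grow. Write $\langle\cdot\rangle_j$ for the mean over the circle $|z-a_j|=\eta$. For any $\zeta\in\mathbb C$, we have $\langle\log|z-\zeta|\rangle_j=\log\max\{\eta,|a_j-\zeta|\}$. Hence

$$
\sum_j\big(\log|b_j-\zeta|-\langle\log|z-\zeta|\rangle_j\big)\le\sum_j\log\Big(1+\frac{\eta}{\max\{\eta,|a_j-\zeta|\}}\Big)\le\log2+\frac14<1,
$$

because at most one $a_j$ is closer than $4J\eta$ to $\zeta$. Factoring a nonzero scalar polynomial $f$ now gives

$$
\sum_j\big(\log|f(b_j)|-\langle\log|f|\rangle_j\big)\le\deg f. \tag{4.5}
$$

Let $\mathbf f(z)$ be the vector of $n\times n$ minors of $B(z)$. It has degree at most $12Jn$, does not vanish on $K$, and satisfies $\varphi_B=2\log\|\mathbf f\|$ by the Cauchy–Binet formula. If $\xi$ is uniformly distributed on the complex unit sphere, unitary invariance shows that $\mathbb E\log|\xi^*\mathbf f(z)|-\log\|\mathbf f(z)\|$ is a finite constant on $K$. Applying (4.5) to $\xi^*\mathbf f$ and averaging over $\xi$ yields

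$$
\sum_j\big(\varphi_B(b_j)-\langle\varphi_B\rangle_j\big)\le24Jn.
$$

On the other hand, every truncation inherits (4.2). Thus $\varphi_B(b_j)=\varphi_B(a_j)+26n$, and

$$
\sum_j\Phi(B^{(j)})=\sum_j\big(\langle\varphi_B\rangle_j-\varphi_B(a_j)\big)\ge2Jn. \tag{4.6}
$$

Theorem 3.2, (4.4), (4.6), and the Cauchy–Schwarz inequality now give

$$
2Jn\le32Jk+\frac{576\mu\sqrt{Jkm}}{\sigma}.
$$

For $k=0$, this is a contradiction, so in that case $\sigma=0$. If $0<32k\le n$, then $m\le2n$ and

$$
\sigma\le576\mu\sqrt{\frac{2k}{Jn}}.
$$

If $32k>n$, then $m<33k$. Since $h(B^{(j)})\ge\|B^{(j)}(0)\|_F^2\ge n\sigma^2$, the bound (4.4) alone gives $\sigma^2\le297\mu^2k/(Jn)$. As $J\ge d/24$, property 2 follows in every case. ∎

### 4.3. Consequences for pseudospectral inclusions

For the NEP in Theorem 4.2, the set $\Lambda_\epsilon(T)$ misses $K$ whenever $\epsilon\le1/C$. Nevertheless, the $\epsilon$-pseudospectrum of every truncation meets $K$ as soon as $\epsilon>C\sqrt{k/(dn)}$. Since (1.2) is equivalent to $\gamma(z)\le\kappa\,\sigma_{\inf}(Y^*T(z)X)$ on $K$, it can hold only if $k\ge1$ and

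$$
\kappa\ge C^{-2}\sqrt{dn/k}. \tag{4.7}
$$

Thus, for $d\ge12$ and $1\le k\le dn$, Theorem 2.2 is optimal up to an absolute constant in all three parameters. We also obtain the thresholds announced in the introduction.

**Corollary 4.3.** *Let $(k_n)$ be a sequence of nonnegative integers. Consider all pairs $(T,K)$ satisfying the assumptions of Theorem 2.3.*

1. *Every such pair admits $(n+k_n)\times n$ truncations that satisfy (1.2) for all large $n$, with bounded factors $\kappa_n$, if and only if $\liminf k_n/n>0$.*
2. *Every such pair admits such truncations with $\kappa_n\to1$ if and only if $k_n/n\to\infty$.*

*When the relevant condition holds, the trial spaces can be prescribed arbitrarily and (1.1) can be achieved with the same factors.*

*Proof.* Sufficiency follows from Theorem 2.3, since enlarging the test space cannot increase the distortion.

If $k_n/n\to0$ along a subsequence, take $d=12$ in Theorem 4.2. Then (4.7) rules out bounded factors. If $k_n/n\le A$ along a subsequence, with $A\ge1$, take $d\ge\max\{12,4C^4A\}$. Then (4.7) forces $\kappa_n\ge2$ along that subsequence. ∎

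## 5. Conclusion

For a polynomial NEP of degree $d$, the full range used by Colbrook and Townsend [5] can be captured with $dn$ extra rows. We have shown that keeping only $k$ suitably chosen extra rows costs a factor of at most $\sqrt{\lceil dn/k\rceil}$. For $d\ge12$ and $1\le k\le dn$, no choice of trial and test spaces improves the worst-case order, even when the spectrum is empty.

Several questions remain. For general holomorphic problems with $k=o(n)$, our upper and lower bounds differ by a factor of order $\sqrt{\log(2n/k)}$. We have not optimized the degree $12$ or the large constant in Theorem 4.2, and we do not know whether a differential NEP arising in applications behaves in the same way. Finally, our test spaces are defined by a nonconvex maximization, and we have not bounded the cost of finding them. An efficient construction would turn Theorem 2.2 into a practical way to compress verified pseudospectral computations.

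## References

[1] K. Ball, *The complex plank problem*, Bull. Lond. Math. Soc., 33 (2001), pp. 433–442.

[2] R. R. Bitmead, S.-Y. Kung, B. D. O. Anderson, and T. Kailath, *Greatest common divisors via generalized Sylvester and Bezout matrices*, IEEE Trans. Automat. Control, 23 (1978), pp. 1043–1047.

[3] M. J. Colbrook and C. Drysdale, *Universal methods for nonlinear spectral problems*, arXiv:2504.17012 (2025).

[4] M. J. Colbrook, B. Roman, and A. C. Hansen, *How to compute spectra with error control*, Phys. Rev. Lett., 122 (2019), 250201.

[5] M. J. Colbrook and A. Townsend, *Avoiding discretization issues for nonlinear eigenvalue problems*, arXiv:2305.01691 (2023).

[6] M. J. Cowen and R. G. Douglas, *Complex geometry and operator theory*, Acta Math., 141 (1978), pp. 187–261.

[7] H. Flanders, *On spaces of linear transformations with bounded rank*, J. Lond. Math. Soc., 37 (1962), pp. 10–16.

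[8] C. K. Fong and A. R. Sourour, *The group generated by unipotent operators*, Proc. Amer. Math. Soc., 97 (1986), pp. 453–458.

[9] A. Glazyrin, R. Karasev, and A. Polyanskii, *Covering by planks and avoiding zeros of polynomials*, arXiv:2112.05382 (2021).

[10] I. Gohberg, S. Goldberg, and M. A. Kaashoek, *Classes of Linear Operators, Vol. I*, Birkhäuser, 1990.

[11] U. Haagerup and G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J., 71 (1993), pp. 889–925.

[12] M. Halla, *Galerkin approximation of holomorphic eigenvalue problems: weak T-coercivity and T-compatibility*, arXiv:1908.05029 (2019).

[13] O. Karma, *Approximation in eigenvalue problems for holomorphic Fredholm operator functions I*, Numer. Funct. Anal. Optim., 17 (1996), pp. 365–387.

[14] Y. Nakatsukasa and J. A. Tropp, *Fast and accurate randomized algorithms for linear systems and eigenvalue problems*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1183–1214.

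[15] O. Ortega-Moreno, *The complex plank problem, revisited*, arXiv:2111.03961 (2021).

[16] P. Van Dooren, *The computation of Kronecker's canonical form of a singular pencil*, Linear Algebra Appl., 27 (1979), pp. 103–140.

[17] T. G. Wright and L. N. Trefethen, *Pseudospectra of rectangular matrices*, IMA J. Numer. Anal., 22 (2002), pp. 501–519.

[18] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math., 62 (2009), pp. 1707–1739.
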